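# The Hardest Errors and Exact Spectral Gaps in Quantum State Verification via Schmidt Decomposition and Mutually Unbiased Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zhu verify multipartite pure states with local measurements built from Schmidt decomposition and mutually unbiased bases. Here we ask which wrong states come closest to fooling their protocols when the target is a Haar-random state of $n$ qudits. For fixed local dimension $d$ and large $n$, the answer is the target itself with an error on a single qudit. In fact, we determine the whole verification operator up to an exponentially small error in operator norm. The spectral gap converges to $(d-1)/(2d)$ for the Schmidt-decomposition protocol, to $(d-1)/(d+1)$ for its cyclic variant with random phases, and to $(1-1/b)(1-1/d)$ for the protocol with $b$ fixed unbiased bases. Moreover, we express the optimal asymptotic gap of sequential local projective measurements through the minimal rank of a single test. The cyclic protocol is asymptotically optimal when only the last party may reject, but strictly suboptimal otherwise.

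## 1 Introduction

Quantum state verification (QSV) checks a prepared state against a known pure target using tests that the target always passes [1, 2]. Its cost is governed by the spectral gap of the verification operator. Efficient local protocols were first found for special targets, such as bipartite states [3]. Huang, Preskill, and Soleimanifar then treated almost all multiqubit states [4], and Gupta, He, and O'Donnell achieved gap $1/n$ for all $n$-qubit states [5]. For Haar-random multiqubit states, constant lower bounds on the gap are now known for several protocols based on Pauli measurements [6–8].

Li and Zhu [9] introduced a protocol based on *Schmidt decomposition* (SD) and *mutually unbiased bases* (MUB), and proved that its gap is at least $2^{1-n}$ for every $n$-qudit state. They also reported two unexplained numerical observations on Haar-random targets. The gap usually exceeds $1/5$, and a much simpler protocol with fixed bases performs about as well. The SD protocol is hard to analyze because its bases are discontinuous functions of small fluctuations of the target.

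In this work we ask about the eigenvectors behind these numbers: *which errors are the hardest to detect?* An adversary who knows the target has exponentially many parameters to tune. We show that this freedom is asymptotically useless, and that nothing beats an error on one qudit. The verification operator is a multiple of the identity, apart from an explicit correction on states produced by errors of low weight. This gives the exact limits in Table 1, which account for both observations at large $n$. It also leads to a formula for the efficiency limit of sequential local projective measurements.

| Protocol | Limiting average gap | $d=2$ |
|---|---|---|
| SD | $(d-1)/(2d)$ | $1/4$ |
| MUB with $b$ bases, symmetrized or not | $(1-1/b)(1-1/d)$ | $1/4$ or $1/3$ |
| Cyclic SD with random phases | $(d-1)/(d+1)$ | $1/3$ |
| Best sequential strategy | $d(1-t_d)/(d+1)$ | in $[5/12,1/2]$ |

*Table 1. Limits as $n\to\infty$ for Haar-random targets. The constant $t_d<1/d$ is defined in Sec. 5.*

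## 2 Quantum state verification

A strategy for $\Psi\in(\mathbb C^d)^{\otimes n}$ is described by its verification operator $\Omega$, the average of its test operators. It satisfies $0\le\Omega\le1$ and $\Omega\Psi=\Psi$. The spectral gap $\nu(\Omega)$ is one minus the second largest eigenvalue, and it is concave in $\Omega$. To reach infidelity $\varepsilon$ and significance level $\delta$, it suffices to run $\lceil\ln(\delta^{-1})/(\nu\varepsilon)\rceil$ tests [1, 2].

Throughout, $d\ge2$ is fixed and $\Psi$ is Haar random. We write $[v]=|v\rangle\langle v|$. For numbers, vectors, or operators, the notation
$$X\approx Y\quad\text{means}\quad \mathbb E\|X-Y\|\le Ce^{-cn},$$
where $\|\cdot\|$ is the operator norm and $C,c>0$ do not depend on $n$.

Operators carry the inner product $\langle O,O'\rangle=\operatorname{tr}(O^\dagger O')/\operatorname{tr}1$. The tensor products of generalized Pauli operators form an orthonormal basis, and the *weight* of such a product is its number of nontrivial factors. Every linear map on operators can be written in this basis as
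$$\Theta(X)=\sum_{P,Q}\chi_{PQ}PXQ^\dagger .$$
We regard the process matrix $\chi(\Theta)$ as an operator on the space of operators. It is multiplicative under tensor products, and the map $X\mapsto AXA^\dagger$ has $\langle O,\chi O\rangle=|\langle O,A\rangle|^2$. We denote by $\chi'(\Theta)$ the process matrix of $X\mapsto\Theta(X^T)$. Finally, $M_\lambda$ acts on single-qudit operators by fixing $1$ and multiplying traceless operators by $\lambda$.

## 3 Schmidt-decomposition protocol

### 3.1 Protocol and performance

In the SD protocol [9], parties $1,\dots,n-1$ measure in turn. Each computes its reduced state $\sigma$ in the target conditioned on the earlier outcomes. With equal probabilities, it measures in the eigenbasis of $\sigma$ (the Schmidt basis) or in a basis unbiased to it. The last party tests for its conditional target state. We allow each party any measurable rule that selects the unbiased basis from $\sigma$ alone. Almost surely, all Schmidt coefficients that occur are positive and distinct.

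**Theorem 1.** *For any such rules,*
$$\nu(\Omega_{\rm SD})\approx\frac{d-1}{2d}.\tag{1}$$
*If $O$ is a traceless unitary on party 1 that is diagonal in one of its two bases, then*
$$\Omega_{\rm SD}\,O\Psi\approx\frac{d+1}{2d}\,O\Psi .$$
*Moreover, $\Omega_{\rm SD}\approx 1/d+L$ for an operator $L$ of rank at most $Cd^{n/20}$.*

The eigenvalue has a simple meaning. Half of the time the error $O$ commutes with the measurement and is invisible. Otherwise it sends the last party an unrelated state, which passes with probability $1/d$. The substance of Theorem 1 is that no state orthogonal to $\Psi$ does appreciably better. For qubits the limit is $1/4$, a little above the value $1/5$ reported in Ref. [9].

### 3.2 Structure of the verification operator

Our main tool applies to any protocol in which a small fraction of the parties begin by measuring in MUB. Fix $b\ge2$ and $0<\gamma\le1/10$, and put
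$$k=\lfloor\gamma n\rfloor,\qquad D=d^k,\qquad N=d^{n-k},\qquad w=b^{-k}.$$
In an *MUB tree*, each of the first $k$ parties chooses uniformly among $b$ MUB, which may depend on the earlier choices and outcomes. The $(bd)^k$ leaves are product vectors $x\in\mathbb C^D$ with $w\sum_x[x]=1$. The tree may depend measurably on the reduced state $\rho$ of $\Psi$ on these $k$ parties.

Let $\psi_x\propto\langle x|\Psi\rangle$ be the normalized conditional state. The remaining parties apply a test operator $K(\psi_x)$, so that
$$\Omega=w\sum_x[x]\otimes K(\psi_x).\tag{2}$$
Here $K$ is any measurable function of a pure state $B\in\mathbb C^N$ with $0\le K(B)\le1$, whose Haar average is a scalar $t$. No continuity is assumed. Define
$$\Delta(X)=Dw\sum_x[x]X[x],\qquad \Lambda_K(X)=N(N+1)\,\mathbb E_B\big[(K(B)-t)\langle B|X|B\rangle\big],\tag{3}$$
and let $\chi=\chi(\Delta\otimes\Lambda_K)$ and $\chi'=\chi'(\Delta\otimes\Lambda_K)$. Both are Hermitian.

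Fix $\kappa>0$ so small that the number $m$ of Pauli operators of weight at most $\kappa n$ satisfies $m\le CD^{1/2}$. Let $\Pi$ be the projection onto their span, and define
$$J(O)=\Pi(O)\Psi,\qquad J'(O)=\Pi(O)\bar\Psi,$$
where $\bar\Psi$ is the complex conjugate of $\Psi$.

**Theorem 2.** *Suppose $\|\chi(1-\Pi)\|+\|\chi'(1-\Pi)\|\le Ce^{-cn}$ almost surely. Then*
$$\Omega\approx t+J\chi J^\dagger+J'\chi'J'^\dagger,\tag{4}$$
*with constants that depend only on $d,b,\gamma,\kappa,C,c$.*

The proof is in Appendix B. The hypothesis on $\chi$ holds whenever $|\chi|\le CM_{1/2}^{\otimes n}$, because then
$$\|\chi(1-\Pi)\|^2\le\|\chi\|\,\big\|(1-\Pi)|\chi|(1-\Pi)\big\|\le C^22^{-\kappa n}.$$
The same applies to $\chi'$. Since $J$ and $J'$ do not depend on the order of the parties, Eq. (4) passes by linearity to mixtures of protocols, including mixtures of orders.

Equation (4) determines the spectrum. Any two of the $2m$ unit vectors $P\Psi$, $P\bar\Psi$ have mean squared overlap at most $2/d^n$, so their Gram matrix $\Gamma$ obeys $\mathbb E\|\Gamma-1\|^2\le8m^2/d^n$. Polar decomposition then gives an isometry $U\approx(J,J')$ on two copies of the range of $\Pi$, and
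$$\Omega\approx t+U(\Pi\chi\Pi\oplus\Pi\chi'\Pi)U^\dagger.\tag{5}$$

The next two lemmas, proved in Appendix A, allow us to compute $\chi$. Let $x^{(\alpha)}$ be a tensor product of $\alpha\ge1$ factors, each equal to $x$ or $\bar x$ in a fixed pattern. Put
$$\theta_\alpha=\min\Big\{1,\frac{1+(b-1)d^{1-\alpha/2}}{b}\Big\},$$
and note that $\theta_3<1$.

**Lemma 1.** *Every MUB tree satisfies*
$$\Big\|w\sum_x[x^{(\alpha)}]\Big\|\le\theta_\alpha^k,\qquad 0\le\chi(\Delta)\le M_{1/b}^{\otimes k},\qquad 0\le\chi'(\Delta)\le1 .$$
*Moreover, $\chi(\Delta)O=w\sum_x\langle x|O|x\rangle[x]$.*

Now let $B$ be a Haar-random state of $r\ge2$ qudits, let $\sigma$ be its first marginal, and put $N'=d^{r-1}$. Let $v$ run over $b\ge1$ orthonormal bases determined by $\sigma$, and let $B_v$ be the conditional states. We use the definition of $\Lambda_K$ in Eq. (3) in every dimension.

**Lemma 2.** *Suppose $K(B)=b^{-1}\sum_v[v]\otimes K'(B_v)$, where $K'$ has Haar average $t$. Then $K$ has Haar average $t$, and*
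$$\Lambda_K=\frac{1+d^{-r}}{1+d^{1-r}}\;\Phi_r\otimes\Lambda_{K'},\qquad \chi(\Phi_r)=\frac{N'A_r-1}{N'-1},\tag{6}$$
*where $A_r$ acts on single-qudit operators and is defined by*
$$\langle O,A_rO\rangle=\mathbb E\langle B|O^\dagger\Omega_BO|B\rangle,\qquad \Omega_B=\frac1b\sum_v[v]\otimes[B_v].$$
*Let $\Phi_r^0(X)=(d/b)\,\mathbb E\sum_v[v]X[v]$. If the bases do not depend on $\sigma$, then $\Phi_r=\Phi_r^0$. In general $\Phi_r-\Phi_r^0\to0$ as $r\to\infty$, uniformly over the rules.*

For the last party $K(B)=[B]$, so $t=1/d$ and $\Lambda_K(X)=X-\operatorname{tr}(X)/d$. Write this map as $(1-d^{-2})\Phi_1$, and put $S_r=\chi(\Phi_r)$ and $S_r'=\chi'(\Phi_r)$. Iterating Lemma 2 gives
$$\chi=\Big(1+\frac1N\Big)\Big(1-\frac1d\Big)\,\chi(\Delta)\otimes S_{n-k}\otimes\dots\otimes S_1,\qquad S_1=M_{-1/(d^2-1)},\tag{7}$$
and the corresponding product formula for $\chi'$. After identifying matrices with vectors in $\mathbb C^d\otimes\mathbb C^d$, we also have
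$$\chi'(\Phi_r^0)=\frac1b\,\mathbb E\sum_v[v]\otimes[v].\tag{8}$$

### 3.3 Proof of Theorem 1

Take $b=2$ and $\gamma=1/10$. The bases of the first $k$ parties are functions of $\rho$, so $\Omega_{\rm SD}$ has the form (2).

First consider $\chi'$. The Schmidt basis is Haar distributed, so its contribution to Eq. (8) has norm $1/(d+1)$. The other basis contributes at most $1/2$. Hence $\|S'_r\|\le5/6+o(1)$, and $\|\chi'\|$ is exponentially small.

Next consider $S_r$ for $r\ge2$. Since $\Omega_BB=B$, both $A_r$ and $S_r$ fix the identity. The two projectors that make up $\Omega_B$ both fix $B$, and their product has trace one by unbiasedness. This gives the bipartite bound $\Omega_B\le(1+[B])/2$ of Ref. [3]. For traceless $O$ with $\langle O,O\rangle=1$ we have $\mathbb E|\langle B|O|B\rangle|^2=1/(d^r+1)$, so
$$0\le\langle O,A_rO\rangle\le\frac12+\frac1{2(d^r+1)}.$$
By Eq. (6), on traceless operators,
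$$-\frac1{d^{r-1}-1}\le S_r\le\frac12 .$$

Thus every factor in the tensor product (7) fixes the identity. All its other eigenvalues lie in $[-1/2,1/2]$, with the single possible exception of $S_2$, where they lie in $[-1,1/2]$. Together with Lemma 1, this shows that $|\chi|\le2M_{1/2}^{\otimes n}$, so Theorem 2 applies.

It also shows that $\chi$ has the eigenvalue $\lambda=(1+1/N)(1-1/d)$ on the identity and is at most $\lambda/2$ on the orthogonal complement. For $O$ as in the theorem, the formula in Lemma 1 gives $\chi(\Delta)O=O/2$, and hence $\chi O=\lambda O/2$. By Eq. (5), the second eigenvalue of $\Omega_{\rm SD}$ is $\approx 1/d+\lambda/2\approx(d+1)/(2d)$, with approximate eigenvector $O\Psi$. The last claim holds with $L=J\chi J^\dagger$. ∎

### 3.4 The cyclic variant

The cyclic SD (CSD) protocol averages the SD protocol over the $n$ cyclic shifts of the order [9]. We say that it uses *random phases* if, in each run, each party orders its Schmidt vectors by their coefficients, multiplies them by independent uniform phases, and takes their Fourier transform as the unbiased basis.

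**Theorem 3.** *With random phases, $\nu(\Omega_{\rm CSD})\to(d-1)/(d+1)$ in probability.*

**Lemma 3.** *Suppose a protocol satisfies $\Omega\approx t+J\chi J^\dagger$, where $\|\chi\|\le2$ and*
$$\chi\le(1+1/N)(1-t)\,M_{\mu_1}\otimes\dots\otimes M_{\mu_n}$$
*with deterministic $\mu_j\in[0,1]$ of average $\bar\mu$. Then its cyclic average has gap at least $(1-t)(1-\bar\mu)-o(1)$ with probability $1-o(1)$.*

*Proof.* The cyclic average of $\bigotimes_jM_{\mu_j}$ is diagonal in the Pauli basis. For $P\ne1$, keep only the factor at one site in the support of $P$. This bounds the diagonal entry by $\bar\mu$. Now apply Eq. (5) and the min–max principle. ∎

*Proof of Theorem 3.* The phases of different parties are independent, so the factors of Eq. (7) are averaged separately. The averaged $\Phi_r$ commutes with unitary conjugations, which forces $S_r=M_{\lambda_r}$, and $|\lambda_r|\le1$ by Sec. 3.3. The trace of $\chi(\Phi_r^0)$ is $d$, so $1+(d^2-1)\lambda_r\to d$ and $\lambda_r\to1/(d+1)$.

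Apply Lemma 3 with $\mu_j=1$ for $j\le k$ and $\mu_j=|\lambda_{n+1-j}|$ otherwise. Then $\bar\mu\le1/(d+1)+\gamma+o(1)$, and $\gamma$ is arbitrarily small. The matching upper bound is Eq. (9) below, since $\operatorname{tr}\Omega_{\rm CSD}=d^{n-1}$. ∎

The phases matter. Suppose that qubit Schmidt vectors are instead chosen with real first components. The Bloch axes of the two bases then span a plane containing the $z$ axis, so $\langle Z,\chi(\Phi_r^0)Z\rangle=1/2$. A single $Z$ error has Rayleigh quotient at least $1/4-C\gamma-o(1)$ for the cyclic average of $\chi$. By Eq. (5), Theorem 1, and concavity, the CSD gap then tends to $1/4$ rather than $1/3$.

## 4 MUB protocol

### 4.1 Protocol and performance

Fix $b\ge2$ MUB that include the eigenbases of the generalized Pauli operators $Z$ and $X$. Each of the first $n-1$ parties measures in one of them, chosen independently and uniformly, and the last party tests for its conditional state. This covers the MUB, 3MUB, and complete MUB protocols of Ref. [9]. In the symmetrized (SMUB) protocol, the last party is chosen at random.

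**Theorem 4.** *We have $\nu(\Omega_{\rm MUB})\approx(1-1/b)(1-1/d)$, and $\nu(\Omega_{\rm SMUB})$ converges in probability to the same value.*

In particular, the SD protocol and the two-basis MUB protocol have the same limiting gap. Schmidt decomposition makes the protocol universal, but it brings no asymptotic gain for typical targets.

### 4.2 Proof of Theorem 4

Let $\mathcal D$ be the average of the orthogonal projections onto the $b$ algebras of diagonal operators. Its eigenvalues are $1$ on the identity, $1/b$ on traceless operators diagonal in one of the bases, and $0$ on the rest. By Lemma 2,
$$\chi=(1+1/N)(1-1/d)\,\mathcal D^{\otimes(n-1)}\otimes S_1 .$$
Thus $|\chi|\le M_{1/2}^{\otimes n}$, and the second eigenvalue of $\chi$ is $1/b$ times the first. It is attained by a single $Z$ error.

The first $n-1$ factors of $\chi'$ equal the average of projectors in Eq. (8). There are three cases.

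- Let $d\ge3$. A common vector of the $Z$ and $X$ projectors would be a diagonal matrix whose $(i,j)$ entry depends only on $i+j$ modulo $d$. Comparing the entries $(i,i)$ and $(i+1,i-1)$ shows that it vanishes. So each factor has norm below one, and $\|\chi'\|$ is exponentially small.
- Let $d=2$ and $b=3$. Each factor has norm $2/3$, with the same conclusion.
- Let $d=b=2$. The bases are real, so each factor equals $\mathcal D$. The eigenvalues of $S_1'$ on $1,X,Z,Y$ are $1/3,1/3,1/3,-1$. Hence $|\chi'|\le2M_{1/2}^{\otimes n}$ and $\chi'\le(1+1/N)/6$, which is below the second eigenvalue of $\chi$.

In all cases Eq. (5) gives the first claim. For the SMUB protocol, the lower bound follows from concavity. The upper bound holds because symmetrization changes the Rayleigh quotient of a single $Z$ error by at most $C/n$. ∎

The proof also identifies the rest of the spectrum. For example, $Z$ errors on a fixed number $\ell$ of the first $n-1$ parties give the limiting eigenvalue $1/d+(1-1/d)b^{-\ell}$. When $d=b=2$, the conjugate state $\bar\Psi$ is an additional approximate eigenvector, with eigenvalue $2/3$.

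## 5 Efficiency limit of sequential local projective measurements

In a *sequential test*, every party measures once in an orthonormal basis. The next party and its basis may depend arbitrarily on the target and on the earlier outcomes. The test accepts a set of outcomes that includes all those possible for the target. A *sequential strategy* is a mixture of such tests, and $\nu^*(\Psi)$ denotes the supremum of the gaps of these strategies.

Let $t_{d,r}$ be the Haar average, over $r$-qudit targets, of $d^{-r}$ times the minimal rank of a sequential test. Measuring one qudit in a fixed basis leaves Haar-random conditional states, so $t_{d,r+1}\le t_{d,r}\le1/d$. Put $t_d=\lim_rt_{d,r}$.

**Theorem 5.** *With probability $1-o(1)$, all sequential strategies for $\Psi$ simultaneously satisfy*
$$\nu(\Omega)\le\frac d{d+1}\Big(1-\frac{\operatorname{tr}\Omega}{d^n}\Big)+o(1).\tag{9}$$
*Moreover,*
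$$\lim_{n\to\infty}\mathbb E\,\nu^*(\Psi)=\frac{d(1-t_d)}{d+1}\ \ge\ \frac{d-1}{d+1}\Big(1+\frac1{d^2}\Big).\tag{10}$$
*For qubits the limit lies in $[5/12,1/2]$.*

The proof is in Appendix C. Suppose only the last party may reject, in the sense that every outcome of the first $n-1$ measurements can still be accepted. Then $\operatorname{tr}\Omega\ge d^{n-1}$, and Eq. (9) bounds the limiting gap by $(d-1)/(d+1)$. The CSD protocol with random phases attains this value, as does the complete MUB protocol when it exists. No choice of bases, orders, or probabilities can do better within this class. Equation (10) shows that early rejection does better.

## 6 Comparison with previous works

The closest rigorous results on the gap concern qubits. Coladangelo, Li, Slote, and Wu obtained gap $1/2-o(1)$ using a joint measurement on logarithmically many qubits [6]. Coladangelo, Li, and Slote proved an unspecified constant gap for a test in which all but one randomly chosen qubit are measured in the same Pauli basis [7]. Du, Liu, Huber, Liu, and Ma proved a constant gap for independent random Pauli bases, using random matrix theory [8]. The case $d=2$, $b=3$ of Theorem 4 therefore overlaps with their work. To our knowledge, $2^{1-n}$ remained the only proved bound for the SD and CSD protocols on Haar-random targets.

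Cao and Bai determined the copy complexity of tolerant certification of Haar-typical qudit states under product measurements [10]. The factor $(d+1)^{-\ell}$, which appears here as the eigenvalue of $M_{1/(d+1)}^{\otimes n}$ at weight $\ell$, is also central to their analysis. Their model excludes feedback within a copy and allows the target to be rejected. Theorem 5 allows feedback and requires that the target always pass, which is the origin of the factor $1-t_d$.

Our limits can also be compared with the simulations in Appendix E of Ref. [9]. Table 2 lists the reductions in sample cost relative to the SD protocol for $d=5$. Each entry moves toward the proved limit from $n=4$ to $n=5$.

| | CSD | MUB | 3MUB | SMUB | 3SMUB |
|---|---|---|---|---|---|
| $n=4$ [9] | 36.4 | −20.6 | 18.5 | 14.9 | 32.2 |
| $n=5$ [9] | 37.3 | −11.8 | 21.0 | 13.0 | 30.7 |
| Limit for typical targets | 40 | 0 | 25 | 0 | 25 |

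*Table 2. Reductions in percent. The CSD limit assumes random phases, which the simulations need not have used.*

## 7 Summary

We determined the verification operators of the SD and MUB protocols for Haar-random targets, up to exponentially small errors. Single-qudit errors are asymptotically the hardest to detect, and they fix the limiting gaps. They also fix the optimal gap of sequential local projective measurements in terms of the minimal rank of a test.

Several questions remain. We have bounded $t_d$ but not evaluated it. Our error terms are not uniform in $d$ and are not intended for small $n$. The proofs also use independent basis choices, so they do not cover the correlated MUB protocols of Ref. [9].

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* At one node of the tree, $b^{-1}\sum_v[v^{(\alpha)}]$ is an average of $b$ projectors. The Gram matrix of the vectors $v^{(\alpha)}$ has unit diagonal, and each row has $(b-1)d$ further nonzero entries, all of modulus $d^{-\alpha/2}$. So this average is at most $\theta_\alpha$. Summing over the tree from party $k$ back to party 1 proves the first bound.

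The bound on $\chi'(\Delta)$ is the case $\alpha=2$, because $\Delta(X^T)=Dw\sum_x(xx^T)X(xx^T)^\dagger$.

The formula for $\chi(\Delta)$ follows from its definition. One node contributes the average of the projections onto $b$ diagonal algebras. Their traceless parts are mutually orthogonal, so this average is at most $M_{1/b}$. The same backward summation completes the proof. ∎

*Proof of Lemma 2.* Given $\sigma$, the law of $B$ is invariant under unitaries on the last $r-1$ qudits. So each $B_v$ is Haar random given $\sigma$, and $\mathbb EK=t$.

Put $p_v=\langle v|\sigma|v\rangle$ and $\tau_v=\sigma[v]\sigma/p_v$. Then
$$B=p_v^{-1/2}\,\sigma v\otimes B_v+B^\perp,\qquad B^\perp\in\mathbb C^d\otimes B_v^\perp .$$
The first marginal of $B^\perp$ is $\sigma-\tau_v$. Invariance under the unitaries that fix $B_v$ gives
$$\mathbb E\big([B]\,\big|\,\sigma,B_v\big)=\tau_v\otimes[B_v]+(\sigma-\tau_v)\otimes\frac{1-[B_v]}{N'-1}.$$
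Insert this in the definition of $\Lambda_K$. The term whose second factor is the identity drops out, since $K'-t$ has mean zero. We obtain the first identity in Eq. (6), with
$$\Phi_r(X)=\frac{d^2}{b(N'-1)}\,\mathbb E\sum_v[v]\operatorname{tr}\big[X(N'\tau_v-\sigma)\big].\tag{A1}$$

The map $X\mapsto[v]\operatorname{tr}(X\tau_v)$ has the Kraus operator $[v]\sigma/\sqrt{p_v}$. So the quadratic form of its process matrix is
$$\frac{|\langle v|O\sigma|v\rangle|^2}{d^2p_v}=\frac{|\langle v\otimes B_v|O|B\rangle|^2}{d^2}.$$
Also, $\mathbb E\sigma=1/d$, and the process matrix of $X\mapsto\operatorname{tr}(X)/d$ is $d^{-2}$ times the identity. This proves the second identity in Eq. (6).

For fixed $v$, write $B$ as a normalized Gaussian vector. This gives $\mathbb E\tau_v=(N'[v]+1-[v])/(dN')$, and Eq. (A1) reduces to $\Phi_r^0$. In general, $\sigma\to1/d$ in probability, so $\sup_v\|\tau_v-[v]/d\|\to0$ in probability. Since $0\le\tau_v\le1$, the last claim follows. ∎

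## Appendix B: Proof of Theorem 2

We expand $K$ in spherical harmonics. High degrees cancel because different leaves are nearly independent, and intermediate degrees are suppressed by the unbiased bases. Only degrees zero and one survive.

### B.1 Tools

For a random matrix $X$ and an even integer $p\ge2$, let $\|X\|_p=(\mathbb E\operatorname{tr}|X|^p)^{1/p}$. Note that $\mathbb E\|X\|\le\|X\|_p$.

*Harmonic expansion.* The square-integrable functions of a pure state $B\in\mathbb C^N$ decompose into pairwise inequivalent irreducible representations $\mathcal H_0,\mathcal H_1,\dots$ of $U(N)$. Here $\mathcal H_a$ consists of the harmonic polynomials that are homogeneous of degree $a$ in $B$ and of degree $a$ in $\bar B$ [11]. Write $K=\sum_aK_a$ entrywise, and regard $K_a$ as a homogeneous polynomial on $\mathbb C^N$. The second moments of the Haar measure give $K_0=t$ and $K_1(B)=\Lambda_K([B])$. We need the bound
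$$\|K_a(B)\|_p\le e^{2ap}\|K(B)\|_p\le e^{2ap}N^{1/p}.\tag{B1}$$
It follows from a standard argument [12, 13]. The Poisson semigroup $P_zK=\sum_ae^{-2az}K_a$ contracts the matrix-valued $L_\infty$ norm for $z>0$, and the $L_2$ norm for $\operatorname{Re}z>0$. By Stein interpolation it contracts $\|\cdot\|_p$ for $|\arg z|<\pi/p$. Now use
$$K_a=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{2a(p+iy)}P_{p+iy}K\,dy .$$

*Khintchine inequality* [14]. If $A_i$ are Hermitian matrices and $\xi_i$ are independent centered real variables with $|\xi_i|\le p$, then
$$\Big\|\sum_i\xi_iA_i\Big\|_p\le C_p\Big\|\Big(\sum_iA_i^2\Big)^{1/2}\Big\|_p.\tag{B2}$$

*Chaos inequality.* Let $g$ be a standard complex Gaussian vector, and consider a Wick-ordered polynomial
$$F=\sum A_{i_1\dots i_aj_1\dots j_a}:\!g_{i_1}\cdots g_{i_a}\bar g_{j_1}\cdots\bar g_{j_a}\!:$$
whose matrix coefficients are symmetric in the $i$'s and in the $j$'s. A *flattening* is the matrix obtained by attaching each of these $2a$ indices to either the row index or the column index of $A$. Gaussian decoupling [16] and the iterated Khintchine inequality [15] give
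$$C_{a,p}^{-1}\max\|A^{\rm flat}\|_p\le\|F\|_p\le C_{a,p}\max\|A^{\rm flat}\|_p,\tag{B3}$$
where the maximum is over all flattenings. Wick ordering leaves harmonic polynomials unchanged.

**Lemma 4.** *Let $u_1,\dots,u_p\in\mathbb C^N$, with $N\ge2p$, be the images under one Haar-random unitary of fixed unit vectors with pairwise overlaps at most $\eta\le1/(2p)$. If $f\in\bigoplus_{a\ge q}\mathcal H_a$, then*
$$\big\|\mathbb E[f(u_1)\mid u_2,\dots,u_p]\big\|_2\le C_{p,q}(\eta^2+N^{-1/2})^q\|f\|_2 .$$

*Proof.* Given the other vectors, $u_1=y+\sqrt{1-\|y\|^2}\,z$. Here $y$ lies in their span, $\|y\|^2\le2p\eta^2$, and $z$ is a uniform unit vector in the orthogonal complement. Let $u_1'$ be a conditionally independent copy, built from $z'$, and put $s=\langle u_1|u_1'\rangle$. Then $|s|\le2p\eta^2+|\langle z|z'\rangle|$.

The square of the norm to be estimated is $\mathbb E f(u_1)\overline{f(u_1')}$. This form is unitarily invariant. By Schur's lemma it is diagonal with respect to the spaces $\mathcal H_a$. Taking traces shows that its value on $\mathcal H_a$ is $\mathbb EZ_a(s)$, where $Z_a$ is the zonal function normalized by $Z_a(1)=1$. Explicitly,
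$$Z_a(s)=\mathbb E_\zeta\big(s+i\sqrt{1-|s|^2}\,\zeta\big)^a\big(\bar s+i\sqrt{1-|s|^2}\,\bar\zeta\big)^a,$$
where $\zeta$ is one coordinate of a uniform unit vector $\omega\in\mathbb C^{N-1}$. Indeed, the polynomial $(s+i\langle\omega|u\rangle)^a(\bar s+i\langle u|\omega\rangle)^a$ in $(s,u)\in\mathbb C\times\mathbb C^{N-1}$ is harmonic, and its average over $\omega$ is invariant under $U(N-1)$.

The product of the two brackets has modulus at most $|s|^2+(1-|s|^2)|\zeta|^2\le1$. So for all $a\ge q$,
$$|\mathbb EZ_a(s)|\le\mathbb E(|s|^2+|\zeta|^2)^q\le C_{p,q}(\eta^4+1/N)^q.\qquad∎$$

### B.2 Conditioning on the tree

Equation (3) gives
$$\langle O,\chi(\Lambda_K)O\rangle=(1+1/N)\,\mathbb E\langle B|O^\dagger(K(B)-t)O|B\rangle,\tag{B4}$$
and the same holds for $\chi'(\Lambda_K)$ with $OB$ replaced by $O\bar B$. With Lemma 1, this shows that $\|\chi\|,\|\chi'\|\le2$. Hence both sides of Eq. (4) have norm at most $Cm$, and we may assume that $n$ is large.

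We have $N\ge D^9$ and $\mathbb E\operatorname{tr}(D\rho-1)^2\le D^2/N$. So the event $\|D\rho-1\|>D^{-3}$ has probability at most $1/D$, and its contribution to the expected error is at most $CD^{-1/2}$. From now on we condition on a value of $\rho$ outside this event. This fixes the tree.

As a $D\times N$ matrix, $\Psi=\rho^{1/2}V$, where $V$ has Haar-random orthonormal rows. Hence
$$\psi_x=y_x^\dagger V,\qquad y_x=\frac{\rho^{1/2}x}{\|\rho^{1/2}x\|},\qquad\|y_x-x\|\le CD^{-3}.\tag{B5}$$

Below, $p$ and a degree cutoff $q\ge2$ are constants. We call a random matrix *negligible* if its $p$-norm is at most $C_{p,q}e^{-cn+C_0n/p}$, where $c,C_0>0$ do not depend on $p$ or $q$. The cutoff $q$ will be chosen in terms of $p$, and at the end we take $p\ge2C_0/c$.

### B.3 High degrees

Put $R=K-\sum_{a<q}K_a$ and $T_x=w[x]\otimes R(\psi_x)$. We show that $\sum_xT_x$ is negligible when $q$ is large enough.

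Fix $\alpha$ with $b\theta_\alpha\le b^{1/8}$, and put $\eta_0=b^{-k/(16\alpha)}$. By Lemma 1, $\sum_{x'}|\langle x|x'\rangle|^{2\alpha}\le b^{k/8}$ for every leaf $x$. So at most $b^{k/4}$ leaves, including $x$ itself, have overlap greater than $\eta_0$ with $x$. Greedy coloring splits the leaves into at most $b^{k/4}$ classes, within which all overlaps are at most $\eta_0$. By Eq. (B5), the states $\psi_x$ in one class have overlaps at most $\eta=\eta_0+CD^{-3}$.

Let $H$ be the sum of $T_x$ over one class. The following argument is a variant of Pisier's inequality for $p$-orthogonal sums [17]. Give each leaf an independent uniform label in $\{1,\dots,p\}$, and let $H_j$ be $p$ times the sum of the terms with label $j$. We have
$$\sum_xT_x^2\le w\max_x\|R(\psi_x)\|^2 .$$
Applying Eq. (B2) conditionally on $V$, bounding the $p$th power of the maximum by a sum, and using Eq. (B1), we get
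$$\|H_j-H\|_p\le\beta:=C_{p,q}\,w^{1/2}\big(d^n(bd)^kN\big)^{1/p}.$$

Averaging over the labels removes all repeated leaves:
$$I:=\mathbb E\operatorname{tr}(H_1\cdots H_p)=\sum_{x_1,\dots,x_p\ \rm distinct}\mathbb E\operatorname{tr}(T_{x_1}\cdots T_{x_p}).$$
In each term, condition on $\psi_{x_2},\dots,\psi_{x_p}$ and apply Lemma 4 entrywise to $R(\psi_{x_1})$. By the Cauchy–Schwarz and Hölder inequalities, the term has modulus at most
$$C_{p,q}\,w^p(\eta^2+N^{-1/2})^q\,\|R\|_2\,\|R\|_{2p-2}^{p-1}.$$
The leaves have total weight $w(bd)^k=D$, so Eq. (B1) gives
$$|I|\le C_{p,q}D^pN(\eta^2+N^{-1/2})^q .$$
The last bracket decays exponentially in $n$. We can therefore choose a constant $q=q(p)$ such that $|I|\le C_{p,q}w^{p/2}$.

Expanding each $H_j$ as $H+(H_j-H)$ and applying Hölder's inequality gives
$$\big|I-\|H\|_p^p\big|\le(\|H\|_p+\beta)^p-\|H\|_p^p .$$
If $\|H\|_p>2p\beta$, the right side is at most $(\sqrt e-1)\|H\|_p^p$, and hence $\|H\|_p^p\le3|I|$. In either case $\|H\|_p\le C_{p,q}b^{-k/2}e^{C_0n/p}$. There are at most $b^{k/4}$ classes, so $\sum_xT_x$ is negligible.

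### B.4 Intermediate degrees

Let $W$ be an independent $D\times D$ complex Wishart matrix with $N$ degrees of freedom. Then $G=W^{1/2}V$ is a standard complex Gaussian matrix, and each $g_x=x^\dagger G$ is a standard Gaussian vector. An entrywise estimate bounds every fixed $L_s$ norm of $\|W/N-1\|$ by $C_sD/\sqrt N\le C_sD^{-3}$. By Eq. (B5), the same bound $C_sD^{-3}$ holds for the lengths of the vectors
$$h_x=g_x/\sqrt N-\psi_x\qquad\text{and}\qquad G/d^{n/2}-\Psi.\tag{B6}$$

Let $1\le a<q$. Given $W$, the length $\|h_x\|$ is fixed. For real $|s|\le1$, the vector $\psi_x+sh_x/\|h_x\|$ has a uniformly random direction and a fixed length of at most $2$. So the polynomial $s\mapsto K_a(\psi_x+sh_x/\|h_x\|)$, of degree at most $2a$, has conditional $p$-norm at most $4^a\|K_a(B)\|_p$ on $[-1,1]$. By Lagrange interpolation, its coefficients have conditional $p$-norm at most $C_a\|K_a(B)\|_p$. Evaluating at $s=\|h_x\|$ and averaging over $W$, we find
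$$\|K_a(g_x/\sqrt N)-K_a(\psi_x)\|_p\le C_{p,q}D^{-3}N^{1/p}.$$
Since the total weight of the leaves is $D$, the degree-$a$ part of $\Omega$ differs negligibly from
$$F_a=w\sum_x[x]\otimes K_a(g_x/\sqrt N).$$

This is a harmonic polynomial in $G$. Each of its flattenings has the form
$$\Big(w\sum_x|x^{(\alpha)}\rangle\langle x^{(\alpha')}|\Big)\otimes A^{\rm flat},\qquad\alpha+\alpha'=2a+2,\quad\alpha,\alpha'\ge1,$$
where $A^{\rm flat}$ is a flattening of $K_a(g/\sqrt N)$. By Eq. (B1) and the lower bound in Eq. (B3), $\|A^{\rm flat}\|_p\le C_{p,q}N^{1/p}$. By Lemma 1 and the Cauchy–Schwarz inequality, the first factor has operator norm at most $(\theta_\alpha\theta_{\alpha'})^{k/2}$, and its rank is at most $(bd)^k$.

Since $\theta_3<1$, every flattening with $\max(\alpha,\alpha')\ge3$ is negligible. For $a\ge2$ this covers all flattenings, so $F_a$ is negligible by Eq. (B3). For $a=1$ it covers the two *unbalanced* flattenings, those with $\alpha\ne\alpha'$.

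### B.5 Degree one

Regard $G$ as a vector and put $\Theta=\Delta\otimes\Lambda_K$. Then $F_1=d^{-n}\Theta([G])$ and $\Theta(1)=0$. Define
$$\Theta_0(X)=\sum_{P,Q}\big(\chi_{PQ}PXQ^\dagger+\chi'_{PQ}PX^TQ^\dagger\big),$$
where $P,Q$ run over the $m$ Pauli operators of weight at most $\kappa n$.

For any map $\Xi$, the two balanced flattenings of the Wick polynomial $d^{-n}\Xi([G]-1)$ are unitarily equivalent to $\chi(\Xi)$ and $\chi'(\Xi)$. For $\Xi(X)=PXQ^\dagger$ the coefficient tensor is $d^{-n}P_{ui}\bar Q_{u'j}$. Thus $\|\chi'(\Xi)\|=d^{-n}$, and both unbalanced flattenings have norm $d^{-n/2}$. For $\Xi(X)=PX^TQ^\dagger$, the roles of $\chi$ and $\chi'$ are exchanged.

It follows that the balanced flattenings for $\Theta-\Theta_0$ are within $2m^2d^{-n}$ of $\chi-\Pi\chi\Pi$ and $\chi'-\Pi\chi'\Pi$. These are exponentially small by hypothesis. The unbalanced flattenings for $\Theta$ were bounded in Sec. B.4, and those for $\Theta_0$ have norm at most $4m^2d^{-n/2}$. All ranks are at most $d^{2n}$, so Eq. (B3) shows that $d^{-n}(\Theta-\Theta_0)([G]-1)$ is negligible.

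Finally, $\|\Theta_0(X)\|\le4m^2\|X\|\le CD\|X\|$. Together with Eq. (B6), this gives
$$d^{-n}\Theta_0([G]-1)\approx\Theta_0([\Psi])=J\chi J^\dagger+J'\chi'J'^\dagger .$$
The degree-zero part of $\Omega$ is $t$. Choosing an even $p\ge2C_0/c$, and then $q=q(p)$, proves Eq. (4). ∎

## Appendix C: Proof of Theorem 5

### C.1 Upper bound

Let $\varrho$ be the uniform mixture of the states $Q\Psi$, where $Q$ is a Pauli operator of weight one. Then $\mathbb E\langle\Psi|\varrho|\Psi\rangle=1/(d^n+1)$. Since $1-\Omega\ge\nu(\Omega)(1-[\Psi])$, Eq. (9) follows if, with probability $1-o(1)$, every sequential test projector $P$ satisfies
$$\operatorname{tr}(P\varrho)\ge\frac1{d+1}+\frac d{d+1}\,\frac{\operatorname{tr}P}{d^n}-o(1).\tag{C1}$$

Put $r=\lfloor\frac12\log_dn\rfloor$ and $s=n-r$. Cut the test after $s$ measurements and write $P=\sum_x[x]\otimes P_x$. For $1\le i\le s$ and $1\le j<d$, define $x^{ij}$ by shifting the label of the $i$th factor of $x$ by $j$ within its basis, keeping all other factors. Let
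$$\xi_x=\frac1{s(d-1)}\sum_{i,j}\langle x^{ij}|\,[\Psi]\,|x^{ij}\rangle,\qquad f=\sum_x\|\xi_x-d^{-n}\|_{\rm tr},$$
where $\xi_x$ acts on the $r$ unmeasured qudits and $\|\cdot\|_{\rm tr}$ is the trace norm.

For a unit vector $v\in\mathbb C^d$, the average of $Q^\dagger[v]Q$ over nontrivial Pauli operators is
$$\frac{[v]}{d+1}+\frac d{d+1}\,\frac{1-[v]}{d-1}.$$
In the term for each $x$, discard the errors on unmeasured parties, whose contribution is nonnegative. Since $\langle\Psi|P|\Psi\rangle=1$, we obtain
$$\operatorname{tr}(P\varrho)\ge\frac sn\Big[\frac1{d+1}+\frac d{d+1}\sum_x\operatorname{tr}(P_x\xi_x)\Big],\qquad\sum_x\operatorname{tr}(P_x\xi_x)\ge\frac{\operatorname{tr}P}{d^n}-f .$$
It remains to show that $f=o(1)$ uniformly over all measurement trees of depth $s$.

First fix the tree. By convexity, replacing $\Psi$ by a standard Gaussian vector divided by $d^{n/2}$ can only increase $\mathbb Ef$. For each $x$ the vectors $x^{ij}$ are orthonormal, so $d^n\xi_x$ becomes the sample covariance of $s(d-1)$ independent standard Gaussian vectors in dimension $d^r$. Its mean squared Hilbert–Schmidt distance from the identity is $d^{2r}/(s(d-1))$. Therefore
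$$\mathbb Ef\le\sqrt{d^r/s}\le Cn^{-1/4}.$$

For fixed $i,j$, the map $\Psi\mapsto\bigoplus_x\langle x^{ij}|\Psi\rangle$ is unitary. It is the measurement circuit, a product of $s$ layers of controlled unitaries, with the $i$th outcome relabeled. Hence $f$ is $2$-Lipschitz in $\Psi$, and concentration on the sphere [18] gives
$$\Pr\big(f>\mathbb Ef+n^{-1/5}\big)\le2\exp(-cd^nn^{-2/5}).$$

The same circuit description shows that $f$ changes by at most $2/n$ if each local unitary changes by at most $n^{-2}$. A tree has fewer than $d^s$ internal nodes, each specifying a party and a basis. So there is a net of this precision whose size has logarithm at most
$$Cd^s\log n\le Cd^nn^{-1/2}\log n .$$
A union bound proves Eq. (C1), and hence Eq. (9). Since $\operatorname{tr}\Omega$ is at least the minimal rank of a test, we conclude that $\limsup\mathbb E\nu^*\le d(1-t_d)/(d+1)$.

### C.2 Attainability

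Now fix any constant $r$ and put $t=t_{d,r}$. Let the first $k$ parties measure $Z$ or $X$ at random, and let the next $n-k-r$ parties measure in independent Haar-random bases.

For the last $r$ parties, choose a sequential test $P(B)$ of minimal rank for each state $B$. The choice can be made measurable because the conditions are semialgebraic. On their conditional state $B$, these parties apply $U^\dagger P(UB)U$, where $U$ is a product of Haar-random local unitaries. By Schur's lemma, the Haar average of the resulting test operator is the scalar $t$. Since $t\le1/2$, Eq. (B4) shows that its two process matrices have the form $(1+d^{-r})(1-t)S$ and $(1+d^{-r})(1-t)S'$ with $\|S\|,\|S'\|\le1$.

Lemma 2 now gives
$$\chi=(1+1/N)(1-t)\,\chi(\Delta)\otimes M_{1/(d+1)}^{\otimes(n-k-r)}\otimes S,$$
so $|\chi|\le2^{r+1}M_{1/2}^{\otimes n}$. By Eq. (8), $\|\chi'\|\le2(2/(d+1))^{n-k-r}$. Theorem 2 and Lemma 3 show that, with probability $1-o(1)$, the cyclic average of this strategy has gap at least
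$$(1-t_{d,r})\Big(\frac d{d+1}-\gamma\Big)-o(1).$$
Letting $\gamma\to0$ and $r\to\infty$ proves the equality in Eq. (10).

### C.3 Bounds on $t_d$

Let $B$ be a three-qudit state, and regard $\langle v|B\rangle$ as a $d\times d$ matrix. Its determinant is a homogeneous polynomial in $\bar v$, so it has a nonzero root in every subspace of dimension at least two. The first party can therefore choose $d-1$ orthonormal roots in succession and complete them to a basis. The other two parties measure in their conditional Schmidt bases. The resulting test has rank at most $(d-1)^2+d$, so
$$t_d\le t_{d,3}\le\frac1d-\frac{d-1}{d^3}.$$
This is the inequality in Eq. (10).

Finally, consider a sequential test on $r\ge2$ qubits with $a\le2^{r-2}$ accepted outcomes. Its range is determined by finitely many discrete choices and by the bases at the ancestors of the accepted leaves. Each basis has two real parameters. So the vectors lying in the range of some such test form a semialgebraic set of real dimension at most
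$$2a+2\sum_{j=0}^{r-1}\min(2^j,a)\le2(2^r-1).$$
This set has measure zero in $\mathbb C^{2^r}$. Hence $1/4\le t_2\le3/8$, and the limit in Eq. (10) lies in $[5/12,1/2]$. ∎
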